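# MINIMAX AND MAXIMIN VALUES OF THE HAMILTONIAN ACTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A linking argument involves two sets, and a critical value can be obtained by deforming either one. We show that the choice matters for Hamiltonian systems. For an explicit family of positive quartic forms on $\mathbb R^{2n}$, $n\ge5$, the minimax value of Benci and Rabinowitz stays away from zero, as do its homological analogues over all fields, while the maximin value tends to zero. In these dimensions the action of the Benci–Rabinowitz orbit on a star-shaped hypersurface is therefore not bounded by any multiple of the first Ekeland–Hofer capacity. Moreover, that capacity vanishes on a closed Lagrangian submanifold. For forced subquadratic systems with $n\ge2$, we show that the two critical values proposed by Benci and Rabinowitz can differ.

AMS (MOS) Subject Classifications: 34C25, 37J46, 53D35, 58E05

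Key words: linking, minimax, maximin, Hamiltonian system, symplectic capacity, Steenrod square.

**SIGNIFICANCE AND EXPLANATION**

In the mountain pass problem, the height of the best path equals the height of the best barrier. For the action of a mechanical system, both "paths" and "barriers" are infinite dimensional. We exhibit polynomial Hamiltonians for which every barrier is low although every path must climb high.

## Introduction

In [1], Benci and Rabinowitz obtain critical points of an indefinite functional from two linked sets $S$ and $\partial Q$, by fixing $S$ and deforming $Q$. Their Remark 4.23 points out that for subquadratic Hamiltonians the roles can be exchanged, and leaves open whether the critical value then changes. The same choice exists in the superquadratic case, where Ekeland and Hofer [2] later deformed $S$ to define their capacity. Our purpose is to show that the two procedures give different values, which in the superquadratic case need not even be comparable.

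Let $S^1=\mathbb R/2\pi\mathbb Z$ and $E=W^{1/2,2}(S^1,\mathbb C^n)$. For $z=\sum z_ke^{ikt}$, put
$$A(z)=\tfrac12\int_0^{2\pi}\langle-i\dot z,z\rangle\,dt=\pi\sum k|z_k|^2,\qquad f(z)=A(z)-\int_0^{2\pi}H\,dt .$$
Split $E=E^+\oplus E^0\oplus E^-$ by the sign of $k$, with $\|z\|^2=|z_0|^2+A(z^+)-A(z^-)$. Let $E_1=E^+$ and $E_2=E^0\oplus E^-$, with projections $P_1,P_2$.

Suppose $H$ is a quartic form which is positive away from $0$. As in [1], choose a unit vector $e\in E_1$ and sets
$$S=\partial B_\rho\cap E_1,\qquad Q=\{re:0\le r\le r_1\}\oplus(B_{r_2}\cap E_2),\qquad r_1>\rho,$$
such that $f\ge\alpha>0$ on $S$ and $f\le0$ on $\partial Q$. The critical value of [1] is
$$c=\inf_{h\in\Lambda}\ \sup_Q f\circ h_1 ,$$
where the class $\Lambda$ is recalled in §1. Using chains with coefficients in a field $\mathbb F$ in place of deformations gives a number $c_{\mathbb F}$, defined in §3.

To move $S$ instead, let $\mathcal G$ consist of the maps $h:B_\rho\cap E_1\to E$ of the form
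$$h(x)=e^{\gamma(x)}(x+K(x)),$$
where $\gamma$ is bounded and continuous, $K$ is compact, $h(S)\cap E_2=\emptyset$, and $\mathrm{id}+P_1K$ has Leray–Schauder degree $1$ at $0$. Set
$$c_*=\sup_{h\in\mathcal G}\ \inf_S f\circ h .$$
The usual deformation argument shows that $c_*$ is a critical value too, although we do not use this.

**Theorem 0.1:** *Let $n\ge5$. Write points of $\mathbb C^n$ as $z=(v,Z,w)$, where $v\in\mathbb C^2$, $Z$ is a complex symmetric $2\times2$ matrix and $w\in\mathbb C^{n-5}$. Give matrices the Hilbert–Schmidt norm. Let $\mu(z)$ be the traceless part of $vv^*+2ZZ^*$, and let*
$$H_\varepsilon(z)=|z|^4+\varepsilon^{-2}|\mu(z)|^2 .$$
*Then for every $\varepsilon>0$ and every field $\mathbb F$,*
$$c_*\le\frac{\pi\varepsilon^2}{4},\qquad c\ge c_{\mathbb F}\ge\frac{\pi}{8n^2}.$$

**Remarks 0.2:** By homogeneity, a critical point at level $c$ rescales to a closed characteristic of action $\sqrt{8\pi c}$ on the boundary of the star-shaped domain $X_\varepsilon=\{H_\varepsilon\le1\}$. Thus the orbit found in [1] has action at least $\pi/n$. In contrast, Corollary 3.5 shows that the first Ekeland–Hofer capacity of $X_\varepsilon$ is at most $\sqrt2\,\pi\varepsilon$.

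All the $X_\varepsilon$ contain one fixed closed Lagrangian submanifold. Hermann [4] proved that every closed Lagrangian submanifold of $\mathbb C^n$ has positive Viterbo capacity. Hence, for $n\ge5$, the Viterbo capacity of a star-shaped domain is not bounded by any multiple of its first Ekeland–Hofer capacity.

Earlier comparisons in $\mathbb R^{2n}$ point toward equality. On convex domains the first Ekeland–Hofer capacity equals the symplectic homology capacity [5], [6]. Gutt and Hutchings [7] conjectured a corresponding equality for all star-shaped domains, and Gutt and Ramos [8] have announced a proof; see Remark 3.6. In the other direction, an example of Laudenbach presented by Wei [9] shows that minimax and maximin can differ for functions of finitely many variables. Kawamoto and Shelukhin [10] showed that spectral invariants of complex projective spaces depend on the coefficients. The gap in Theorem 0.1 is of a different kind, since it separates $c_*$ from the values over all fields at once.

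The upper bound comes from a twisted family of copies of $E_2$ on which $f$ is small. A Steenrod square prevents any deformation of $S$ from avoiding this family. Twisting of this sort is familiar from Floer homotopy theory [11], [12]. The lower bound adapts the holomorphic disc argument of Gromov [13], in the spirit of [14] and [4], to the space $E$.

The abstract results are proved in §1, and the geometry of the example is described in §2. Theorem 0.1 is proved in §3. The subquadratic question of [1] is answered for $n\ge2$ in §4. We do not decide the superquadratic question for $n\le4$ or the subquadratic one for $n=1$.

## §1. Two abstract results

At first, let $E=E_1\oplus E_2$ be any orthogonal splitting of a separable Hilbert space. The class $\Gamma$ of [1] consists of the continuous maps $h_t=U_t+K_t$, $0\le t\le1$, which are bounded on bounded sets and satisfy:

- $U_t$ is a homeomorphism of $E$ commuting with $P_1$ and $P_2$;
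- $K$ is compact;
- $U_0=\mathrm{id}$ and $K_0=0$.

Compactness of $K$ and continuity of $U^{-1}$ are understood jointly in $(t,u)$, as the degree argument in [1, Proposition 1.17] requires.

The members of $\Lambda$ are finite composites of such maps which keep $\partial Q$ below a specified level less than $\inf_Sf$. Since $c\ge\inf_Sf$, for each $a>c$ there is an $h\in\Lambda$ with
$$f\circ h_1<a\ \text{ on }Q,\qquad f\circ h_t<a\ \text{ on }\partial Q\ \text{ for all }t. \tag{1.1}$$
We convert such a deformation into ordinary chains. The set $Q$ may be the cylinder above or a ball $B_{r_2}\cap E_2$. In the latter case put $e=0$.

**Lemma 1.2:** *Let $f$ be continuous and let $h\in\Lambda$ satisfy (1.1). There is an $R$ such that, for every nonzero finite dimensional subspace $D\subset E_2$, the sphere $\partial Q\cap(D+\mathbb Re)$ bounds an integral singular chain in*
$$\{u\in D\oplus E_1:\ \|u\|<R,\ f(u)<a\}.$$

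*Proof:* Let $o\in\mathbb Re$ be the center of $Q$, and let $\nu$ be the gauge of $Q$ about $o$. Put
$$\theta=\min(1,2-2\nu),\qquad \lambda=1/\max(\nu,\tfrac12),\qquad \varphi(u)=h_{\theta(u)}\big(o+\lambda(u)(u-o)\big).$$
Then $\varphi$ is the identity on $\partial Q$, and $f\circ\varphi<a$ on $Q$. Choose $R>\sup_Q\|\varphi\|$.

We rewrite the equation $P_2\varphi(u)=y$ by the device used in [1]. Let $h=h^{(1)}\circ\dots\circ h^{(l)}$ and $t=\theta(u)$. Define
$$u_l=o+\lambda(u)(u-o),\qquad u_{i-1}=h_t^{(i)}(u_i),$$
$$y_0=y,\qquad y_i=(U^{(i)}_t)^{-1}\big(y_{i-1}-P_2K_t^{(i)}(u_i)\big).$$
Then $y_{i-1}=P_2u_{i-1}$ if and only if $y_i=P_2u_i$. With $Y(u,y)=y_l/\lambda(u)$, this gives
$$P_2\varphi(u)=y\iff P_2u=Y(u,y). \tag{1.3}$$
On $Q\times(B_R\cap D)$ the map $Y$ is continuous and has relatively compact range. Also $Y(u,y)=y$ when $u\in\partial Q$.

Put $\psi(u,y)=y+P_1\varphi(u)$. The solutions of (1.3) lie in the open set
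$$O=\{\|\psi\|<R,\ f\circ\psi<a\}.$$
Choose increasing finite dimensional spaces $D_j\supset D$ with union dense in $E_2$, and let $q_j$ be the orthogonal projections onto them. Consider $G_j=P_2u-q_jY(u,y)$ as a map into $D_j$ from the convex body
$$\big(Q\cap(D_j+\mathbb Re)\big)\times(B_R\cap D).$$
Any sequence of zeros of the $G_j$, with $j\to\infty$, has a subsequence converging to a solution of (1.3). Hence $G_j^{-1}(0)\subset O$ for large $j$.

The zeros on the boundary of the body then form the sphere
$$\Sigma=\{(u,P_2u):u\in\partial Q\cap(D+\mathbb Re)\},$$
which is cut out transversally by $P_2u-y$. Pull back the orientation class of $(D_j,D_j\setminus0)$ by $G_j$ and take its Poincaré dual. This is a chain in $O$ with boundary $\pm\Sigma$. Its image under $\psi$ is the required chain, since $\psi(u,P_2u)=u$ on $\Sigma$. ∎

Now return to the loop space. Let $V_m$ be the space of trigonometric polynomials of degree at most $m$, let $p_m$ be the projection onto it, and let $N_m=E^-\ominus V_m$.

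**Theorem 1.4:** *Let $\xi_s=N_l\oplus\xi_s'$ for $s\in\mathbb{CP}^1$, where the $\xi'_s$ form a complex subbundle of $\mathbb{CP}^1\times V_l$ of odd degree. Suppose $\xi_{s_0}=E_2$ for some $s_0$. Then, for any $\rho>0$ and any $h\in\mathcal G$, the set $h(S)$ meets some $\xi_s$.*

*Proof:* As the $\xi_s$ are linear, we may take $\gamma=0$. For $m\ge l$, the quotients $\mathcal Q_s=V_m/(\xi_s\cap V_m)$ form a complex bundle of rank $nm$ and odd degree. Thus $w_2(\mathcal Q)\neq0$.

Let $B=B_\rho\cap E_1\cap V_m$, a ball of real dimension $2nm$. Define a map over $\mathbb{CP}^1$ by
$$\Psi:\mathbb{CP}^1\times B\to\mathcal Q,\qquad \Psi(s,x)=[x+p_mK(x)]\in\mathcal Q_s .$$
Over $s_0$ this is $x+P_1p_mK(x)$, which has degree $1$ for large $m$.

Suppose that, for such an $m$, $\Psi$ has no zero on $\mathbb{CP}^1\times\partial B$. Let $U$ be the mod $2$ Thom class of $\mathcal Q$, and let $\iota$ generate $H^{2nm}(B,\partial B;\mathbb Z/2)$. The degree condition gives $\Psi^*U=1\times\iota$. Thom's formula $Sq^2U=w_2(\mathcal Q)\,U$ now yields the contradiction
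$$0=Sq^2(1\times\iota)=w_2(\mathcal Q)\times\iota\ne0 .$$

Hence for all large $m$ there are $s_m\in\mathbb{CP}^1$ and $x_m\in S$ with $x_m+p_mK(x_m)\in\xi_{s_m}$. The vectors $x_m+P_1p_mK(x_m)$ are bounded and lie in $V_l$. Since $K$ is compact, a subsequence of $(s_m,x_m)$ converges. Its limit $(s,x)$ satisfies $x\in S$ and $x+K(x)\in\xi_s$. ∎

## §2. The example

Use the notation of Theorem 0.1. The group $U(2)$ acts unitarily on $\mathbb C^n$ by
$$k\cdot(v,Z,w)=(kv,kZk^T,w).$$
If $B$ is a traceless Hermitian $2\times2$ matrix, then
$$\langle(Bv,\,BZ+ZB^T,\,0),\,z\rangle=\operatorname{tr}(B\mu(z)). \tag{2.1}$$
Thus $\mu$ is, up to a constant, the moment map of $SU(2)$.

**Lemma 2.2:** *There is a family $\xi_s$ satisfying the hypotheses of Theorem 1.4 such that*
$$A(z)\le\frac1{\sqrt2}\int_0^{2\pi}|\mu(z)|\,dt\qquad\text{for all }s\text{ and all }z\in\xi_s. \tag{2.3}$$

*Proof:* Let $\Pi_s$ be the orthogonal projection of $\mathbb C^2$ onto the line $s$, and put
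$$k_s(t)=e^{it}\Pi_s+1-\Pi_s .$$
Fix $s_0$, write $k_0=k_{s_0}$, and define
$$\xi_s=(k_0^{-1}k_s)\cdot E_2 .$$
Then $\xi_{s_0}=E_2$.

Identify symmetric matrices with $\mathrm{Sym}^2\mathbb C^2$. The loop $k_s$ acts as $e^{2it}$ on $R^2_s=s\cdot s$, as $e^{it}$ on $R^1_s=s\oplus(s\cdot s^\perp)$, and trivially on the orthogonal complement. Therefore
$$k_s\cdot E_2=E_2\oplus W_s,\qquad W_s=e^{it}(R_s^1\oplus R_s^2)\oplus e^{2it}R_s^2 .$$
The line bundles $s$, $s\cdot s^\perp$ and $s\cdot s$ have degrees $-1$, $0$ and $-2$. So $W$ has degree $-5$.

Now $\xi_s=k_0^{-1}\cdot E_2\oplus k_0^{-1}\cdot W_s$. The first summand is the sum of $N_2$ and a fixed subspace of $V_2$, and the second lies in $V_2$. Hence the hypotheses of Theorem 1.4 hold with $l=2$.

For $k=k_0^{-1}k_s$, the matrix
$$B(t)=-i\dot kk^{-1}=k_0^{-1}\Pi_sk_0-\Pi_{s_0}$$
is a difference of rank one projections. It is therefore traceless, with $|B|\le\sqrt2$. If $z=k\cdot y$ with $y\in E_2$, then (2.1) gives
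$$A(z)=A(y)+\tfrac12\int_0^{2\pi}\operatorname{tr}(B\mu(z))\,dt .$$
Since $A(y)\le0$, (2.3) follows. ∎

**Lemma 2.4:** *The set $\{\mu=0,\ |z|^2=n\}$ contains a closed parallelizable Lagrangian submanifold $L_0$ such that $A(z)\in\pi\mathbb Z$ for every smooth loop $z$ in $L_0$.*

*Proof:* Let $SU(2)\times T^{n-3}$ act on $\mathbb C^n$, the torus multiplying $v,Z,w_1,\dots,w_{n-5}$ by separate phases $e^{i\theta_j}$. Let $L_0$ be the orbit of
$$v=(\sqrt2,0),\qquad Z=\operatorname{diag}(1,\sqrt2),\qquad w=(1,\dots,1).$$
Here $vv^*+2ZZ^*=4I$, so $\mu=0$ and $|z|^2=n$ on $L_0$.

An element of the stabilizer has $SU(2)$ component $\operatorname{diag}(e^{i\phi},e^{-i\phi})$. Modulo $2\pi$, it satisfies
$$4\phi=0,\qquad\theta_1=-\phi,\qquad\theta_2=-2\phi,\qquad\theta_j=0\quad(j\ge3).$$
Thus the stabilizer is finite, $L_0$ has dimension $n$, and the generators of the action parallelize it.

By (2.1), the form $\frac12\langle-i\,dz,z\rangle$ pulls back to the group as
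$$d\theta_1+\tfrac32\,d\theta_2+\tfrac12\sum_{j\ge3}d\theta_j .$$
This form is closed, so $L_0$ is Lagrangian. Lifting a loop to the group shows that its action lies in $-4\phi+\pi\mathbb Z=\pi\mathbb Z$. ∎

## §3. Application to superquadratic Hamiltonian systems

Let $H$ be any positive quartic form, and put
$$g_m(x)=\sup_{y\in N_m}f(x+y).$$
This function is continuous, because $f$ is Lipschitz on bounded sets and the supremum can locally be restricted to bounded $y$.

Let $\mathbb F$ be a field or $\mathbb Z$. Define $c_{\mathbb F}$ as the infimum of $\sup_{\mathcal C}g_m$, taken over all $m$ and all locally finite singular $\mathbb F$-chains $\mathcal C$ in $V_m$ with boundary $E_2\cap V_m$. Thus the half space containing $Q$ is replaced by an arbitrary chain $\mathcal C+N_m$ with the same boundary $E_2$. Changing coefficients gives $c_{\mathbb Z}\ge c_{\mathbb F}$.

**Proposition 3.1:** $c\ge c_{\mathbb Z}$.

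*Proof:* For each $R$ there are numbers $\delta_m\to0$ such that
$$g_m(p_mz)\le f(z)+\delta_m\qquad\text{for }z\in(V_m+E^+)\cap B_R. \tag{3.2}$$
Indeed, $A(p_mz+y)\le A(z)-\|y\|^2$ for $y\in N_m$. Since $H\ge0$, this settles the case $\|y\|^2\ge\sup_{B_R}\int H$. For the remaining $y$, the vector $p_mz+y-z$ is bounded and orthogonal to $V_m$. It therefore tends to zero uniformly in $L^4$, which proves (3.2).

Take $a>c$ and $D=E_2\cap V_m$. To the chain of Lemma 1.2, add the part of the half space $D+\mathbb R_+e$ outside $Q$. On that part $f\le0$, because $f(su)\le s^2f(u)\le0$ for $u\in\partial Q$ and $s\ge1$. For large $m$, applying $p_m$ gives a locally finite chain in $V_m$ with boundary $D$.

Since $H$ dominates a positive multiple of $|z|^4$, orthogonality in $L^2$ gives
$$g_m(y+rp_me)\le r^2-\|y^-\|^2-\beta\,(r^2+|y_0|^2)^2\qquad(y\in D),$$
with $\beta>0$ independent of large $m$. The right side is negative outside a fixed ball. On the rest of the chain, (3.2) applies with a fixed $R$. Hence $c_{\mathbb Z}\le a+\delta_m$, and the result follows. ∎

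**Proposition 3.3:** *Let $L\subset\mathbb C^n$ be a closed parallelizable Lagrangian submanifold whose smooth loops have actions in $\sigma\mathbb Z$. Suppose $H\le M$ on $L$ and $a=\sigma-2\pi M>0$. Then $c_{\mathbb F}\ge a$ for every field $\mathbb F$.*

*Proof:* Fix $m$ and $x_0\in L$, and put $D=E_2\cap V_m$. Let $\mathcal L$ be the Hilbert manifold of contractible $W^{1,2}$ loops in $L$ with $z(0)=x_0$. Then $A=0$ on $\mathcal L$.

Let $T$ be the space of $W^{1,2}$ loops in $\mathbb C^n$ with no Fourier modes below $-m$, and let $\tau:\mathcal L\to T$ discard those modes. We intersect chains with $\tau$.

*Step 1: $\tau$ is an orientable Fredholm map of index $-\dim D$.*

An orthonormal frame gives a map $\Phi:L\to U(n)$ with $T_xL=\Phi(x)\mathbb R^n$. In this frame, $d\tau_z$ is the operator
$$\eta\mapsto\tau(G\eta),\qquad G=\Phi\circ z,$$
on real $W^{1,2}$ loops $\eta$ with $\eta(0)=0$. The map $\eta\mapsto\eta^+$ identifies these loops with the loops having only positive modes.

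For any $W^{1,2}$ loop $G$ in $U(n)$, multiplication by $G$ commutes with the Fourier projections modulo compact operators. This follows by approximating $G$ with trigonometric polynomials. The operator above is thus a Toeplitz operator with invertible symbol, up to compact terms, and is Fredholm. For constant $G$ it is injective, with range complementary to $D$.

All our $G$ lie in the component of the constant loop in the based loop space of $U(n)$. That component is simply connected, since $\pi_2(U(n))=0$. This gives both the index and the triviality of the determinant line bundle.

*Step 2: $\tau$ is proper over the open set $\{g_m<a\}\subset T$.*

Suppose $\tau(z_j)\to x$ and $g_m(x)<a$. Since $A(z_j)=0$, we have $\|z_j^-\|=\|z_j^+\|$. Passing to a subsequence, $z_j$ converges weakly in $E$ to some $z\in x+N_m$ with values in $L$ almost everywhere. As $z_j^+\to z^+$ strongly,
$$0\le A(z)\le g_m(x)+2\pi M<\sigma. \tag{3.4}$$

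Smooth loops in $L$ are dense among the elements of $E$ with values in $L$. This is the usual mollification and projection argument, using $W^{1/2,2}\subset VMO$; see [15]. Consequently $A(z)\in\sigma\mathbb Z$, and (3.4) forces $A(z)=0$. Thus $\|z_j^-\|\to\|z^-\|$, and $z_j\to z$ in $E$.

It remains to obtain convergence in $W^{1,2}$. Put $J=\Phi\Phi^T$, so that tangent vectors to $L$ satisfy $\eta=J\bar\eta$. The functions $J_j=J\circ z_j$ are uniformly bounded and converge in $W^{1/2,2}$. Write $\dot z_j=a_j+b_j$, separating positive and negative modes. Then $a_j$ converges in $L^2$, and
$$b_j=\mathcal K_jb_j+(J_j\bar a_j)^-,\qquad \mathcal K_jb=(J_j\bar b)^- .$$
The term $(J_j\bar a_j)^-$ converges in $L^2$.

On negative modes, the antilinear operator $\mathcal K_j$ has matrix $(\hat J_j(k+l))_{k,l<0}$. Its Hilbert–Schmidt norm is bounded by a constant times the $W^{1/2,2}$ norm of its symbol. Hence $\mathcal K_j$ converges in norm to a compact operator.

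If $\|b_j\|_{L^2}\to\infty$ along a subsequence, then $b_j/\|b_j\|_{L^2}$ tends weakly to zero, because each Fourier coefficient of $b_j$ is bounded. The equation would make this convergence strong, which is impossible. So $b_j$ is bounded, and the equation gives a strongly convergent subsequence. Thus a subsequence of $z_j$ converges in $\mathcal L$.

*Step 3: the intersection number.*

Suppose a locally finite chain $\mathcal C$ with boundary $D$ lies in $\{g_m<a\}$. Since $\tau(\mathcal L)$ is bounded in $L^2$, only finitely many simplices come within distance $1$ of it. We may take these to be smooth.

By the Sard–Smale theorem [16], there are arbitrarily small $b\in T$ such that $\tau$ is transverse to the translates by $b$ of these simplices and of all their faces. By Steps 1 and 2, the fibre products with the top dimensional simplices are compact oriented one-manifolds. Counting their ends shows that the intersection number of $\tau$ with $D+b$ is zero in $\mathbb F$.

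On the other hand, $\tau(z)\in D$ implies $z^+=0$. As $A(z)=0$, the loop $z$ is then the constant $x_0$. This single intersection is transverse by Step 1. Properness and the implicit function theorem show that the intersection number with $D+b$ is $\pm1$ for small $b$. This contradiction completes the proof. ∎

*Proof of Theorem 0.1:* By Theorem 1.4 and Lemma 2.2, each $h(S)$ contains a loop $z$ with
$$f(z)\le\int_0^{2\pi}\Big(\frac{|\mu(z)|}{\sqrt2}-\frac{|\mu(z)|^2}{\varepsilon^2}\Big)dt\le\frac{\pi\varepsilon^2}4 .$$
This bounds $c_*$.

For the lower bound, take $L=(2n)^{-1}L_0$. By Lemma 2.4, Proposition 3.3 applies with $\sigma=\pi/(4n^2)$ and $M=1/(16n^2)$, independently of $\varepsilon$. Together with Proposition 3.1, it gives
$$c\ge c_{\mathbb F}\ge\sigma-2\pi M=\frac{\pi}{8n^2}.\qquad∎$$

We next recall the capacity of [2], rescaling time to period $2\pi$. It uses the homeomorphisms of $E$ of the form
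$$h(z)=e^{\gamma^+(z)}z^++z^0+e^{\gamma^-(z)}z^-+K(z).$$
Here $\gamma^\pm$ are continuous and bounded on bounded sets, and $K$ is compact. All three vanish where $A\le0$ and outside some ball. For a bounded set $X$,
$$c_{EH}(X)=\inf_H\ \sup_h\ \inf_{h(S)}f .$$
In this formula $S$ is a fixed sphere about $0$ in $E^+$. The Hamiltonian $H$ ranges over the smooth nonnegative functions which vanish near $\overline X$ and equal a large nonresonant multiple of $|z|^2$ near infinity.

The first capacity of [3] uses only those $h$ which commute with time translations. It replaces the maximin by $\inf_\xi\sup_\xi f$, over the translation invariant sets $\xi$ which meet every such $h(S)$.

**Corollary 3.5:** *Let $n\ge5$ and $\varepsilon\ge0$. With either definition, every bounded set $X\subset\{|\mu|\le\varepsilon\}$ satisfies*
$$c_{EH}(X)\le\sqrt2\,\pi\varepsilon .$$
*In particular $c_{EH}(X_\varepsilon)\to0$ as $\varepsilon\to0$, and $c_{EH}(L_0)=0$.*

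*Proof:* A homeomorphism $h$ as above fixes $E_2$ pointwise. Hence $0$ is the only zero of $P_1h$ on $E_1$. Since $h$ is the identity outside a ball, the degree at this zero is $1$. So $h$ restricts to a member of $\mathcal G$, and $h(S)$ meets $\bigcup_s\xi_s$.

Given $\varepsilon'>\varepsilon$, choose an admissible $H\ge(|\mu|-\varepsilon')/\sqrt2$. By (2.3), $f\le\sqrt2\,\pi\varepsilon'$ on $\bigcup_s\xi_s$ and on all its time translates. This proves the bound for both definitions. ∎

**Remark 3.6:** The capacities of [7] are defined by rational Floer homology. Theorem 0.1 and Corollary 3.5 separate the first capacity of [2], [3] from the rational homological minimax of the action functional. We therefore do not see how the equality announced in [8] can hold for the first capacity with its original definition. However, we have not identified $c_{\mathbb Q}$ with a Floer theoretic quantity, and we prove no statement about the capacities of [7].

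## §4. Application to subquadratic Hamiltonian systems

Suppose, as in [1, Theorem 4.1], that $H(t,z)$ is $2\pi$-periodic in $t$, that $H_z$ is bounded, and that $H\to\infty$ uniformly as $|z|\to\infty$. The two values of [1, Remark 4.23] are the following:

- $c^+$ is the minimax of $f$, with $Q=B_r\cap(E^0\oplus E^-)$ and $S=E^+$;
- $c^-$ is minus the minimax of $-f$, with $Q=B_r\cap E^+$ and $S=E^0\oplus E^-$.

Here torsion suffices to separate them, as in Laudenbach's example [9].

**Theorem 4.1:** *For every $n\ge2$ there is a smooth $H$ satisfying these hypotheses such that $c^-<c^+$ for all sufficiently large $r$.*

*Proof:* Write $(x,y)\in\mathbb C^{n-1}\times\mathbb C$. The nonorientable $S^{2n-3}$-bundle over the circle embeds in $\mathbb R^{2n}$: write the normal bundle of a circle as a sum of nonorientable bundles of ranks $2n-2$ and $1$, and take the sphere bundle of the first. Let $C$ be the connected sum of this manifold with the $x$-plane. It agrees with that plane outside a compact set.

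By Alexander duality,
$$H_2(\mathbb R^{2n},\mathbb R^{2n}\setminus C)=H_c^{2n-2}(C)=\mathbb Z/2 .$$
Hence twice the $y$-plane can be altered in a compact set to give a locally finite integral cycle $C'$ disjoint from $C$. Intersection numbers now give two facts:

(i) an integral chain bounded by a large sphere in the $x$-plane meets $C'$, with intersection number $\pm2$;

(ii) a chain bounded by a large circle in the $y$-plane meets $C$, with intersection number $1$ modulo $2$.

Choose a smooth function $F$, equal to $|y|^2-|x|^2$ outside a compact set, with $F\le0$ on $C$ and $F\ge1$ on $C'$. For small $\delta>0$, put
$$H_0(t,x,y)=\tfrac12|y|^2-\delta F(x,e^{-it}y).$$
Near infinity this is a positive definite quadratic form. In the variable $\zeta(t)=(x(t),e^{-it}y(t))$, its action functional is
$$f_0=A(\zeta)+\delta\int_0^{2\pi}F(\zeta)\,dt .$$
The second derivatives of $F$ are bounded, so Taylor's formula gives
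$$\Big|\int_0^{2\pi} F(\zeta)\,dt-2\pi F(\zeta_0)\Big|\le\text{const}\cdot\|\zeta-\zeta_0\|_{L^2}^2 .$$
We may therefore fix $\delta$ so that
$$f_0\ge2\pi\delta F(\zeta_0)\ \text{ if }\zeta^-=0,\qquad f_0\le2\pi\delta F(\zeta_0)\ \text{ if }\zeta^+=0. \tag{4.2}$$

To make the gradient bounded, take a smooth concave increasing function $\chi$ with $\chi(s)=s$ for $s\le1$, and with $\chi(s)$ proportional to $\sqrt s$ for large $s$. For $R\ge1$, the function $H_R=R\chi(H_0/R)$ satisfies the hypotheses. Its functional $f_R$ obeys $f_0\le f_R\le f_1$. Moreover $f_R\to f_0$ uniformly on bounded sets, since $0\le H_0-H_R\le H_0^2/R$.

Let $\mathcal N=\{\zeta^+=0,\ \zeta_0\in C\}$. On this set the component $z^+$ is bounded. The bounded gradient and coercivity of $H_1$ then imply that $f_1\to-\infty$ as $\|z\|\to\infty$ in $\mathcal N$. Also $f_0\le0$ on $\mathcal N$ by (4.2). We can thus fix $R$ with $f_R\le\pi\delta$ on $\mathcal N$. Take $H=H_R$.

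Let $a>c^+$, and apply Lemma 1.2 with $D$ the space of constant loops $(x,0)$. Then $D\oplus E^+=\{\zeta^-=0\}$. Project the resulting chain by $z\mapsto\zeta_0$. By (i), its image meets $C'$, so (4.2) gives $a>2\pi\delta$.

Let $a<c^-$, and apply Lemma 1.2 to $-f$, with the splitting reversed and $D=\{(0,e^{it}y):y\in\mathbb C\}$. Then $D\oplus E^0\oplus E^-=\{\zeta^+=0\}$. By (ii), the resulting chain meets $\mathcal N$, so $a<\pi\delta$.

Therefore $c^-\le\pi\delta<2\pi\delta\le c^+$. ∎
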